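# Global optimization of robust chance constrained problems with a fixed number of scenarios and a sharp cooling threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a two-phase annealing algorithm for nonconvex chance constrained problems in which the distribution is specified by a compact support and $w$ moments. We assume that the problem is feasible, that the decision ranges over a box, that the data are three times continuously differentiable in the decision, and that the moments lie in the interior of the moment space. The algorithm carries $8w+4$ scenarios. Each iteration makes one Metropolis update of the scenarios and one Langevin step in the decision. For the temperature $c/\log(k+3)$ and suitable slowly varying auxiliary parameters, we identify a barrier height $c^*$ of the original problem. The iterates converge in probability to the global solutions if $c>c^*$, and fail to do so if $c<c^*$. In contrast with the convergence theorem of Parpas, Rustem and Pistikopoulos, no nonconvex subproblem has to be solved, a violation need not be detectable from a single realization, and no constraint qualification is required. The proof rests on a stability theorem for Langevin diffusions under small perturbations that may depend on the entire past.

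## 1 Introduction

We study the computation of global solutions to a chance constrained model whose distribution is only partly known:

$$
\begin{aligned}
\min_{x\in X,\ \gamma}\quad&\gamma\\
\text{s.t.}\quad&P(f(x,\omega)>\gamma)\le\delta\quad\forall P\in\mathcal P,\\
&P(g(x,\omega)>0)\le\delta\quad\forall P\in\mathcal P.
\end{aligned}\tag{P}
$$

Here $f$ and $g=(g_1,\dots,g_r)$ may be nonconvex in both arguments, and $g>0$ means that some component is positive. The set $\mathcal P$ consists of the probability measures on a compact set $\Omega\subset\mathbb R^l$ with $\int m\,dP=\mu$, for a given $m:\Omega\to\mathbb R^w$. A feasible pair is thus a decision together with a cost guarantee. Whichever distribution with these moments is the true one, the guarantee and the system constraints each fail with probability at most $\delta$.

Chance constraints go back to [1]. Parpas, Rustem and Pistikopoulos [2] proposed to solve (P) by alternating two annealed diffusions. One minimizes over a finite list of scenarios, and the other adds a scenario to the list. Their convergence result (Theorems 4.1 and 4.2 of the 2007 preprint) rests on four requirements:

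1. Whenever the worst-case violation probability exceeds $\delta$, a single violating realization can carry mass above $\delta$ (their assumption A 2.1).
2. Each phase runs long enough to solve its nonconvex subproblem globally.
3. The constraint gradients are linearly independent, so that the multipliers in the drift are defined.
4. The constant $c$ in the temperature $c/\log(3+t)$ exceeds an unspecified value.

Since then, exact convex reformulations have been found for structured $f$, $g$ and $\mathcal P$ [3, 4, 5]. Without such structure, the standard tools are exchange and cutting-surface methods [6, 7, 8]; see [9] for a recent one for robust chance constraints. Their guarantees presuppose that the subproblems can be solved globally to a prescribed tolerance, and their lists of cuts grow. Diffusions have also been proposed for continuous minimax problems [10].

For a given potential, the sharp cooling constant was found by Hajek [11] for finite chains and by Holley, Kusuoka and Stroock [12] for diffusions. On finite spaces, constraints can be imposed by slowly increasing their weight [13]. In discrete time, Kushner [14] studied logarithmic steps with correlated noise for a fixed mean vector field. The analyses in [15, 16, 17] concern a fixed smooth potential on $\mathbb R^n$ and polynomially decreasing steps. The fixed-temperature bounds of [18] allow inexact gradients, with steps limited by a log-Sobolev constant. These results do not apply to (P). Its objective and constraint are nonsmooth value functions of moment problems, and its feasible set may be disconnected and have no interior.

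We modify the two-phase method so that requirements 1–3 disappear, and we replace requirement 4 by a sharp threshold. Under Assumption A below and the parameter rules of Section 3, Theorem 3.1 gives convergence to the global solutions for $c>c^*$ and failure for $c<c^*$. The number $c^*$ is the largest rise in constraint violation that is needed to reach a solution along a path. If an exact penalty is used, it is the largest rise in the penalized cost. The algorithm works in discrete time with a fixed number of scenarios, and it tolerates small gradient errors chosen by an adversary. To our knowledge this is the first sharp annealing theorem for (P).

Section 2 develops the ingredients. Section 3 states the algorithm and the main theorem, and Section 4 works through an example. The proofs are in the appendix.

## 2 An Annealing Algorithm

The following conditions are in force throughout.

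**Assumption A.** *$X=[-1,1]^n$, $0<\delta<1$, and (P) is feasible. The map $m$ is continuous and $\mu\in\operatorname{int}\operatorname{conv}m(\Omega)$. The functions $f$, $g$ and their $x$-derivatives up to order three are continuous on $X\times\Omega$.*

The interior condition is also used in [2]. Further deterministic constraints can be included as components of $g$, with an equality written as two inequalities.

For continuous $\varphi$ on $\Omega$, the worst-case value at risk [19] is

$$R(\varphi)=\min\{\gamma: P(\varphi>\gamma)\le\delta\ \ \forall P\in\mathcal P\}.$$

The minimum exists because each $P(\varphi>\gamma)$ is right-continuous in $\gamma$. Since $R$ is monotone and commutes with adding constants, it is 1-Lipschitz in the supremum norm. The functions

$$V(x)=R(f(x,\cdot)),\qquad W(x)=R\big(\max_j g_j(x,\cdot)\big)$$

are therefore Lipschitz, and (P) amounts to minimizing $V$ subject to $W\le0$. We denote its optimal value by $\gamma^*$ and its compact set of optimal decisions by $S$. The algorithm never evaluates $V$ or $W$.

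### 2.1 Finite lists for robust chance constraints

Let $N=4w+2$. Call a list $a=(\omega_1,\dots,\omega_N)\in\Omega^N$ *admissible* if some probability vector $p$ satisfies

$$\sum_{i=1}^Np_i\,m(\omega_i)=\mu,\qquad p_1+\dots+p_{w+1}>\delta.$$

The first $w+1$ scenarios are called *exposed*. Admissibility is decided by a linear program that does not involve $x$. Fix a probability measure $\lambda$ with support $\Omega$.

**Lemma 2.1.** *The admissible lists form a Borel set of positive $\lambda^{\otimes N}$-measure. Let $\sigma$ be $\lambda^{\otimes N}$ conditioned on this set. For continuous $\varphi$, the quantity $\min_{i\le w+1}\varphi(\omega_i)$ is at most $R(\varphi)$ on every admissible list, and its essential supremum under $\sigma$ is $R(\varphi)$.*

The reduction to finitely many atoms is classical [20] and is used in [2]. The spare scenarios make the representation stable under perturbation, so that nearly worst lists can be found by sampling.

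For $w\ge2$, fewer than $w$ exposed scenarios do not suffice in general. Take $\Omega$ to be the origin and the unit vectors of $\mathbb R^w$, with $m(\omega)=\omega$ and $\mu=(t,\dots,t)$, where $(w-1)t\le\delta<wt<1$. The indicator of the unit vectors has $R=1$, but any $w-1$ points of total mass above $\delta$ include the origin.

### 2.2 Min-max formulation

We write $x=\cos z$ componentwise, with $z$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$. Functions on $X$ and subsets of $X$ are identified with their pullbacks to $\mathbb T$.

A *scenario state* $u=(a,a',\iota,\chi)$ consists of two admissible lists, labels $\iota\in\{1,\dots,r\}^{w+1}$, and a switch $\chi\in\{0,1\}$. Let $\nu$ be the product law under which the lists have law $\sigma$ and $\iota,\chi$ are uniform. For $\alpha\ge1$ and $0<\rho\le1$, define

$$F(z,u)=-\frac1\alpha\log\sum_{i\le w+1}e^{-\alpha f(x,\omega_i)},\qquad G(z,u)=-\frac1\alpha\log\sum_{i\le w+1}e^{-\alpha g_{\iota_i}(x,\omega_i')},$$

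$$H=\rho F+\chi G,\qquad E(z)=\frac1\alpha\log\int e^{\alpha H(z,u)}\,\nu(du).$$

Since $\nu$ is a product, $E=\rho\widetilde V+\widetilde W$, where

$$\widetilde V=\frac1{\alpha\rho}\log\int e^{\alpha\rho F}d\nu,\qquad \widetilde W=\frac1\alpha\log\int e^{\alpha\chi G}d\nu.$$

**Lemma 2.2.** *There is a constant $L$, independent of $\alpha$ and $\rho$, such that $|H|\le L$ and $|\nabla_z^iH|,|\nabla^iE|\le L\alpha^{i-1}$ for $i=1,2,3$. With $W^+=\max(W,0)$,*

$$\widetilde V\le V,\qquad -\frac{\log2}{\alpha}\le\widetilde W\le W^+.$$

*As $\alpha\rho\to\infty$, $\widetilde V\to V$ and $\widetilde W\to W^+$ uniformly.*

### 2.3 Diffusions under adapted perturbations

Over short intervals the decision variable will follow the diffusion

$$dY_t=-\nabla E(Y_t)\,dt+\sqrt{2/\beta}\,dB_t\tag{2.1}$$

with an error that is a power of $1/\beta$. Leaving a well takes a time exponential in $\beta$, so these errors cannot simply be added up. The next theorem shows that they are nevertheless harmless.

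Fix $\tau\in[1/\beta,2/\beta]$. Let $(\zeta_t)_{t=0,1,\dots}$ be a process on $\mathbb T$ adapted to a filtration $(\mathcal F_t)$. We say that it *shadows* (2.1) if the following holds almost surely for every $t$. The conditional law of $\zeta_{t+1}$ given $\mathcal F_t$ can be coupled with the law of $Y_\tau$ started at $\zeta_t$ so that

$$\Pr\big(\operatorname{dist}(\zeta_{t+1},Y_\tau)>\beta^{-2n-4}\big)\le e^{-\beta^{5/2}}.\tag{2.2}$$

The *climb* of a function along a continuous path is its maximum on the path minus its value at the starting point.

**Theorem 2.3.** *For every $n$ and $L$ there are constants $C$ and $\beta_0$ with the following property. Let $\beta\ge\beta_0$, let $E\in C^3(\mathbb T)$ be any function with $|\nabla^iE|\le L\beta^{i-1}$ for $i=1,2,3$, and let $\zeta$ shadow (2.1). Then, conditionally on $\mathcal F_0$:*

*(i) If every point is joined to a set $\Sigma$ by a path along which $E$ climbs at most $d$, the expected number of steps until $\zeta$ is within $1/\beta$ of $\Sigma$ is at most $\beta^Ce^{\beta d}$.*

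*(ii) For every $t\ge0$ and $b\ge0$,*

$$\Pr\big(E(\zeta_t)\ge E(\zeta_0)+b\big)\le\exp\big(-\beta b+C\beta^{n/(n+1)}\log\beta\big).$$

The process need not be Markov, and nothing is assumed about the critical points of $E$. The closest precedent we know is O'Cinneide's entrywise perturbation bound for stationary laws of finite chains [21]; see also [22]. That bound treats a fixed transition matrix and deteriorates with the number of states. We need a bound that survives refinement of the grid and holds at each time under adapted perturbations. Multiplicative comparison of Langevin kernels is used for hitting times in [23]. Our induction over wells is in the spirit of [11, 24].

## 3 Description of the algorithm

The inverse temperature and the step size are

$$\beta_k=\frac{\log(k+3)}{c},\qquad h_k=\big(\log(k+3)\big)^{-4n-11}.\tag{3.1}$$

Choose $\alpha_k\ge1$ and $\rho_k\in(0,1]$ with

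$$\alpha_k\rho_k\to\infty,\qquad\alpha_k=o(\log\beta_k),\qquad|\alpha_{k+1}-\alpha_k|+|\rho_{k+1}-\rho_k|=O(1/k).\tag{3.2}$$

For example, $\alpha_k=\sqrt{\log\log(k+16)}$ works with $\rho_k=\alpha_k^{-1/2}$ or with constant $\rho_k$. A subscript $k$ on a function of Section 2.2 refers to these values.

Scenarios are proposed by a fixed Markov kernel $\Gamma$ that is reversible for $\nu$ and satisfies $\Gamma(u,\cdot)\ge\nu/2$. One may take $\Gamma(u,\cdot)=\nu$, sampled by rejection, or mix this with reversible local moves.

**Step 0:** Choose $c>0$, a point $Z_0\in\mathbb T$ and a scenario state $U_0$. Put $k=0$.

**Step 1:** Draw $u'$ from $\Gamma(U_k,\cdot)$.

**Step 1.A:** With probability $\min\{1,\exp(\alpha_k[H_k(Z_k,u')-H_k(Z_k,U_k)])\}$ put $U_{k+1}=u'$. Otherwise put $U_{k+1}=U_k$.

**Step 2:** Draw an independent standard normal vector $\xi_k$ and put

$$Z_{k+1}=Z_k-h_k\big(\nabla_zH_k(Z_k,U_k)+e_k\big)+\sqrt{2h_k/\beta_k}\;\xi_k.$$

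**Step 2.A:** Increase $k$ by one. Report $x_k=\cos Z_k$ and $\gamma_k=\min_{i\le w+1}f(x_k,\omega_i)$, using the first list in $U_k$. Return to Step 1.

The vector $e_k$ is an error in the gradient. It may depend in any way on the history before iteration $k$, subject to $|e_k|\le\beta_k^{-2n-4}$.

We consider two ways of weighting the objective. The first is available for every problem satisfying Assumption A.

- **(a) Vanishing weight.** Here $\rho_k\to0$, and we put $J=W^+$.
- **(b) Exact penalty.** Here $\rho_k\equiv\rho$, we put $J=\rho V+W^+$, and we require that $\operatorname{argmin}J=S$.

In both cases the critical constant is

$$c^*=\sup_{x\in X}\ \inf\{\text{climb of }J\text{ along a path in }X\text{ from }x\text{ to }S\}.\tag{3.3}$$

**Theorem 3.1.** *Suppose that Assumption A, (3.1) and (3.2) hold, and that we are in case (a) or (b). For every initial state and all errors $e_k$ as above:*

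*(i) If $c>c^*$, then $\operatorname{dist}(x_k,S)\to0$ and $\gamma_k\to\gamma^*$ in probability. Moreover $\operatorname{dist}(x_{2^j},S)\to0$ almost surely, and for every $\epsilon>0$,*

$$\Pr\big(J(x_k)\ge\min J+\epsilon\big)\le k^{-\epsilon/c+o(1)}.\tag{3.4}$$

*(ii) If $c<c^*$, then $\liminf_k\operatorname{dist}(x_k,S)>0$ with positive probability.*

Local maxima of the scenario problem play no part in $c^*$. In case (a) the objective enters $c^*$ only through $S$, because it is cooled at the slower rate $\beta_k\rho_k$. If $W$ is quasiconvex, every $c>0$ then suffices. Also in case (a), (3.4) shows that $\sup_{P\in\mathcal P}P(\max_jg_j(x_k,\omega)>\epsilon)\le\delta$ except with probability at most $k^{-\epsilon/c+o(1)}$.

The theorem is asymptotic and does not assert finite termination. The threshold is sharp for this algorithm; it is not a lower bound for other methods. We leave the case $c=c^*$ open, and we have not optimized the exponent in (3.1).

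## 4 A problem with two feasible points

The following instance can be solved by hand. Let $X=\Omega=[-1,1]$ and $\delta=1/4$, and prescribe mean $0$ and second moment $1/16$. Take

$$f(x,\omega)=x+\omega^2,\qquad g(x,\omega)=(x^2-\tfrac14)^2+\omega^2-\tfrac14.$$

For $1/16\le t<1$ we have $\sup_PP(\omega^2>t)=1/(16t)$. Markov's inequality gives the upper bound, and symmetric three-point laws approach it. Hence $R(\omega^2)=1/4$, $V(x)=x+1/4$ and $W(x)=(x^2-1/4)^2$. The feasible decisions are $\pm1/2$, and $S=\{-1/2\}$. The constraint gradient vanishes at both points, and no constant weight gives an exact penalty.

By Cantelli's inequality, an atom at $\omega$ has mass at most $1/(1+16\omega^2)$. At $x=-1/\sqrt2$ and $\gamma=x+3/16$, both constraints are violated exactly when $\omega^2>3/16$. Every violating atom then has mass below $\delta$, so a test based on one realization accepts this infeasible pair (Table 1).

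| | Accepted by the one-realization test | Robust solution |
|---|---|---|
| Decision | $-1/\sqrt2$ | $-1/2$ |
| Cost guarantee | $3/16-1/\sqrt2$ | $-1/4$ |
| Worst-case violation probability | $1/3$ | $1/4$ |

Table 1: A test based on one realization underestimates the risk.

The instance thus fails requirements 1 and 3 of the introduction. Theorem 3.1 applies in case (a), with $c^*=W(0)-W(1/2)=1/16$.

## Appendix

We first prove the two lemmas of Section 2. We then reduce Theorem 2.3 to an inequality for flows across cuts of a finite network. Finally we show that the algorithm shadows (2.1) and deduce Theorem 3.1. The letter $C$ denotes constants that may change from line to line and do not depend on $\beta$ or $k$. Both $\beta$ and $k$ are taken large.

*Proof of Lemma 2.1.* The admissible set is a countable union of projections of compact sets, so it is Borel. Suppose a list is admissible with weights $p$, and $\gamma<\min_{i\le w+1}\varphi(\omega_i)$. The measure with masses $p_i$ at $\omega_i$ lies in $\mathcal P$ and gives $\{\varphi>\gamma\}$ mass above $\delta$. Thus $\gamma<R(\varphi)$, which proves the upper bound.

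Conversely, let $\gamma<R(\varphi)$ and let $A$ be the open set $\{\varphi>\gamma\}$. Choose $P\in\mathcal P$ with $P(A)>\delta$. The conditional mean of $m$ on $A$ lies in $\operatorname{conv}m(A)$, so by Carathéodory's theorem it is a convex combination of $w+1$ points of $m(A)$. Treat $A^c$ in the same way, using arbitrary points of zero weight if $P(A)=1$. We obtain $2w+2$ points and weights $p_i$ with moments $\mu$. The first $w+1$ points lie in $A$ and have total weight $P(A)$.

Steinitz's theorem [25] states that an interior point of the convex hull of a set in $\mathbb R^w$ is interior to the convex hull of at most $2w$ of its points. Apply it to $\mu$ and $m(\Omega)$ to complete the list. Choose $\eta>0$ with $(1-\eta)P(A)>\delta$. For this list the vector

$$\eta^{-1}\Big(\mu-(1-\eta)\sum_{i\le2w+2}p_i\,m(\omega_i)\Big)$$

equals $\mu$. For all nearby lists it therefore remains in the convex hull of the last $2w$ moment vectors. These lists are admissible, with weights $(1-\eta)p_i$ on the first $2w+2$ points, and their exposed points lie in $A$. They contain a nonempty open subset of $\Omega^N$, which has positive measure. $\square$

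*Proof of Lemma 2.2.* The functions $F$ and $G$ lie below the corresponding minima, by at most $\log(w+1)/\alpha$. Each differentiation of a log-sum or log-integral after the first contributes at most one factor $\alpha$. This gives the bounds on $H$ and $E$, and shows that $\widetilde V$ and $\widetilde W$ have a common Lipschitz constant.

Maximizing $\min_ig_{\iota_i}(x,\omega_i')$ over the labels gives $\min_i\max_jg_j(x,\omega_i')$. Lemma 2.1 now gives the upper bounds on $\widetilde V$ and $\widetilde W$, and the event $\chi=0$ gives the lower bound. Pointwise convergence follows from Lemma 2.1 and the convergence of $L^p$ norms to the essential supremum. The common Lipschitz constant makes it uniform. $\square$

Now take the setting of Theorem 2.3. Let $p(z,z')$ be the transition density of (2.1) at time $\tau$, and put $q(z,z')=e^{-\beta E(z)}p(z,z')$. Partition $\mathbb T$ into a set $\mathcal I$ of cubic cells of side $s=2\pi/\lceil\beta^{n+3}\rceil$, so that $|\mathcal I|\le\beta^C$. Define

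$$\pi_i=\int_ie^{-\beta E},\qquad Q_{ij}=\int_i\int_jq,\qquad Q(A,A')=\sum_{i\in A,\,j\in A'}Q_{ij}.$$

Then $\sum_jQ_{ij}=\pi_i$, and $\pi_i$ is within a factor 2 of $s^ne^{-\beta E(z)}$ for every $z$ in cell $i$. Let $I_t$ be the cell containing $\zeta_t$.

**Lemma A.1.** *The matrix $Q$ is symmetric, and $Q_{ij}/\pi_{i'}\ge e^{-C\beta^2}$ for all $i,j,i'$. If the closures of $i$ and $j$ share a point $z$, then $Q_{ij}\ge\beta^{-C}e^{-\beta E(z)}$. There is $v\in[\beta^{-n}/C,1]$ such that, for all $i,j$,*

$$\frac1{|\mathcal I|}\sum_{i'\in\mathcal I}\min(Q_{ii'},Q_{i'j})\ge v\,Q_{ij},\tag{A.1}$$

$$\Big|\Pr(I_{t+1}=j\mid\mathcal F_t)-\frac{Q_{ij}}{\pi_i}\Big|\le\frac v{100}\,\frac{Q_{ij}}{\pi_i}\quad\text{on }\{I_t=i\}.\tag{A.2}$$

*Proof.* Lift (2.1) to $\mathbb R^n$. By Girsanov's theorem and Itô's formula its transition density is

$$\Big(\frac{\beta}{4\pi\tau}\Big)^{n/2}\exp\Big(-\frac{\beta|z-z'|^2}{4\tau}-\frac\beta2\big(E(z')-E(z)\big)\Big)\,\Xi(z,z').$$

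Here $\Xi$ is the mean of $\exp\int_0^\tau\Psi\,dt$ along the bridge of $\sqrt{2/\beta}\,B$ from $z$ to $z'$, with $\Psi=\frac12\Delta E-\frac\beta4|\nabla E|^2$. We have $|\Psi|\le C\beta$ and $|\nabla\Psi|\le C\beta^2$. The bridge is a straight line plus a process that does not depend on the endpoints. Consequently $1/C\le\Xi\le C$ and $\log\Xi$ is $C\beta$-Lipschitz. Time reversal shows that $\Xi$ is symmetric.

The density on $\mathbb T$ is the sum over the lifts of $z'$. The sum of the Gaussian factors is at most $C$ times its largest term, and this remains true if each is weighted by $|z-z'|$. Hence $q$ is symmetric, $\log p$ and $\log q$ are $C\beta^2$-Lipschitz, and up to constant factors

$$q(z,z')\asymp\beta^n\exp\Big(-\frac\beta2\big(E(z)+E(z')\big)-\frac{\beta\operatorname{dist}(z,z')^2}{4\tau}\Big).\tag{A.3}$$

The two lower bounds on $Q$ follow.

Put $D=\beta\operatorname{dist}(z,z')$, and let $y$ be within $1/\beta$ of the midpoint of a shortest segment from $z$ to $z'$. By (A.3) and $\beta\tau\in[1,2]$,

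$$\log\frac{q(z,y)}{q(z,z')}\ge-C-\frac L2\Big(\frac D2+1\Big)+\frac{D^2-(D/2+1)^2}{4\beta\tau}\ge-C.$$

The same holds for $q(y,z')$. Thus $\int\min(q(z,y),q(y,z'))\,dy\ge\beta^{-n}q(z,z')/C$. On a product of two cells, $p$ and $q$ vary by a factor $1+O(\beta^2s)=1+O(\beta^{-n-1})$. This proves (A.1).

By (2.2), the conditional probability of cell $j$ lies, up to an additive error $e^{-\beta^{5/2}}$, between the diffusion probabilities of that cell shrunk and enlarged by $\beta^{-2n-4}$. These operations change its volume by a factor $1+O(\beta^{-n-1})$, and the additive error is negligible against $e^{-C\beta^2}$. The relative error in (A.2) is therefore $O(\beta^{-n-1})$, which is at most $v/100$. $\square$

The next lemma contains no factor $|\mathcal I|$. This matters because the relative error in (A.2) is much larger than $1/|\mathcal I|$.

**Lemma A.2.** *Let $y_i\ge0$ and $|\Phi_{ij}-y_iQ_{ij}|\le\frac v{100}y_iQ_{ij}$ for all $i,j$. For every $b_0>0$ there is $b\in(b_0,2b_0)$ such that $A=\{i:y_i>b\}$ satisfies*

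$$\Phi(A,A^c)-\Phi(A^c,A)\ge\frac{vb}{50}\,Q(A,A^c).$$

*Proof.* Split $(b_0,2b_0]$ into $\lceil2/v\rceil\le3/v$ equal intervals. For one of them, say $(b-\eta,b+\eta]$, the set $\mathcal B$ of indices with $y_i$ in that interval has $|\mathcal B|\le v|\mathcal I|/2$. Note that $\eta\ge vb_0/6\ge vb/12$.

For $i\in A$ and $j\notin A$, (A.1) gives

$$v|\mathcal I|\,Q_{ij}\le\sum_{i'\notin A}Q_{ii'}+\sum_{i'\in A}Q_{i'j}.$$

Summing over $i\in A\cap\mathcal B$ and $j\in\mathcal B\setminus A$ yields

$$v|\mathcal I|\,Q(A\cap\mathcal B,\mathcal B\setminus A)\le|\mathcal B|\,Q(A,A^c).$$

So pairs with both ends in $\mathcal B$ carry at most half of $Q(A,A^c)$. Every other pair across the cut has $y_i-y_j\ge\eta$. With $\epsilon=v/100$, each pair across the cut satisfies

$$\Phi_{ij}-\Phi_{ji}\ge Q_{ij}\big[(1-\epsilon)(y_i-y_j)-2\epsilon b\big].$$

The sum is at least $\big(\frac{0.99}{24}-\frac1{50}\big)vb\,Q(A,A^c)\ge\frac{vb}{50}Q(A,A^c)$. $\square$

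*Proof of Theorem 2.3.* For a nonempty proper set of cells $\mathcal G$ and $i\notin\mathcal G$, define

$$\kappa(i,\mathcal G)=\min\{Q(A,A^c):i\in A,\ A\cap\mathcal G=\emptyset\},\qquad D(\mathcal G)=\max_{i\notin\mathcal G}\frac{\pi_i}{\kappa(i,\mathcal G)}.$$

Taking $A=\{i\}$ gives $\kappa(i,\mathcal G)\le\pi_i$. A path from cell $i$ to a cell of $\mathcal G$ contains a point common to the closures of a cell in $A$ and a cell outside $A$. If $E$ climbs at most $d$ along such a path, Lemma A.1 therefore gives

$$\pi_i/\kappa(i,\mathcal G)\le\beta^{C_1}e^{\beta d}\tag{A.4}$$

for a fixed constant $C_1$.

Let $T$ be a hitting or return time of the cell process. It has finite mean, since all conditional transition probabilities are bounded below. Put

$$y_i=\frac1{\pi_i}\mathbb E\,\#\{t<T:I_t=i\},\qquad\Phi_{ij}=\mathbb E\,\#\{t<T:I_t=i,\ I_{t+1}=j\}.$$

By (A.2) these satisfy the hypothesis of Lemma A.2. Counting entrances and exits gives

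$$\Phi(A,A^c)-\Phi(A^c,A)=\Pr(I_0\in A)-\Pr(I_T\in A).\tag{A.5}$$

Only (A.2) is used here, so the next two estimates also hold conditionally after any stopping time.

*Hitting times.* Let $T$ be the hitting time of $\mathcal G$, so that $y=0$ on $\mathcal G$. If $y_i>0$, apply Lemma A.2 with $b_0=y_i/2$. The resulting set contains $i$ and misses $\mathcal G$, so (A.5) gives $vy_i\kappa(i,\mathcal G)/100\le1$. Summing $\pi_iy_i$ over $i$, we get

$$\mathbb ET\le100\,|\mathcal I|\,D(\mathcal G)/v\le\beta^CD(\mathcal G).\tag{A.6}$$

Part (i) follows from (A.4) on taking for $\mathcal G$ the cells that meet $\Sigma$. (If all cells do, it is trivial.)

*Excursions.* Start in cell $i'$ and let $T$ be the return time to $i'$. Then $y_{i'}=1/\pi_{i'}$, and (A.5) vanishes for every $A$. If some $y_j$ exceeded $2y_{i'}$, Lemma A.2 with $b_0=y_{i'}$ would give a positive net flow. Hence $y\le2/\pi_{i'}$ everywhere. Now let $i'\in\mathcal G$ and $i\notin\mathcal G$. To reach $i$, the excursion must enter the set $A$ attaining $\kappa(i,\mathcal G)$. Thus

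$$\Pr(\text{visit }i\text{ before returning to }\mathcal G)\le\Phi(A^c,A)\le4\kappa(i,\mathcal G)/\pi_{i'}.\tag{A.7}$$

*Fixed times.* Let $I_0=i_0$. Suppose that $i_0\in\mathcal G$ and that, for some $\Lambda$,

$$\Pr(I_t=i')\le\Lambda\,\pi_{i'}/\pi_{i_0}\qquad\text{for all }t\ge0,\ i'\in\mathcal G.\tag{A.8}$$

For $i\notin\mathcal G$, decompose $\{I_t=i\}$ according to the last visit to $\mathcal G$, say to $i'$ at time $t-t'$. By (A.6) and Markov's inequality there is an integer $\Theta\le\beta^CD(\mathcal G)$ such that $\mathcal G$ is hit within $\Theta$ steps with conditional probability at least $1/2$. Given the past up to time $t-t'$, the required continuation therefore has probability at most

$$\min\big(\varpi,\,2^{-\lfloor(t'-1)/\Theta\rfloor}\big),\qquad\varpi=4\kappa(i,\mathcal G)/\pi_{i'}\ge e^{-C\beta^2},$$

where we used (A.7). The sum over $t'\ge1$ is at most $\Theta\varpi(3+\log_2^+(1/\varpi))\le C\beta^2\Theta\varpi$. Multiplying by (A.8) and summing over $i'$ gives

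$$\Pr(I_t=i)\le\beta^C\Lambda\,D(\mathcal G)\,\kappa(i,\mathcal G)/\pi_{i_0}.\tag{A.9}$$

If $i$ attains $D(\mathcal G)$, then $D(\mathcal G)\kappa(i,\mathcal G)=\pi_i$. In that case (A.8) holds for $\mathcal G\cup\{i\}$ with $\beta^C\Lambda$ in place of $\Lambda$.

Begin with $\mathcal G=\{i_0\}$ and $\Lambda=1$, and put $\eta=\beta^{-1/(n+1)}$. Keep adding a maximizing cell while $D(\mathcal G)>\beta^{C_1}e^{\beta L\eta}$. By (A.4), applied to a segment, the centre of each new cell is more than $\eta$ from all earlier centres. The procedure thus stops after at most $C\eta^{-n}$ rounds. At that point (A.8), (A.9) and $\kappa(i,\mathcal G)\le\pi_i$ give

$$\Pr(I_t=i)\le\exp\big(C\eta^{-n}\log\beta+L\beta\eta\big)\,\pi_i/\pi_{i_0}\qquad\text{for all }i,t.$$

Summing over the cells that meet $\{E\ge E(\zeta_0)+b\}$ proves (ii). $\square$

We return to the algorithm. For a given $k$, write $\beta,h,\alpha,\rho,H,E$ for the values at iteration $k$, and put $K=\lceil1/(\beta h)\rceil\le\beta^C$ and $\tau=Kh$. A *block* is a run of $K$ consecutive iterations. Since $\alpha\le\beta$, Lemma 2.2 shows that $E$ meets the hypothesis of Theorem 2.3. The next proof uses the Poisson equation method of stochastic approximation [26].

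**Lemma A.3.** *Fix $\theta\in(0,1)$. For large $k$, consider any block inside $[k-k^\theta,k+k^\theta]$. Conditionally on the history at its start, its final iterate can be coupled as in (2.2) with $Y_\tau$ started at its initial iterate.*

*Proof.* Let $M_{i,z}$ be the kernel of Steps 1 and 1.A at iteration $i$ and position $z$, and write $M_z=M_{k,z}$. It preserves the probability measure $\nu_z=e^{\alpha(H(z,\cdot)-E(z))}\nu$, and

$$M_z(u,\cdot)\ge\vartheta\nu,\qquad\vartheta=\tfrac12e^{-2L\alpha}=\beta^{-o(1)}.$$

Thus $M_z$ contracts the oscillation of a function by the factor $1-\vartheta$. Both $M_z(u,\cdot)$ and $\nu_z$ are $C\alpha$-Lipschitz in $z$ in total variation. By (3.1) and (3.2), the parameters, the gradients $\nabla_zH_i$ and the kernels $M_{i,z}$ differ within the window from their values at $k$ by $O(k^{(\theta-1)/2})$. This is smaller than every power of $1/\beta$, and we call such terms negligible.

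The function $b_z=\nabla_zH(z,\cdot)-\nabla E(z)$ has $\nu_z$-mean zero. Hence $\phi_z=\sum_{j\ge0}M_z^jb_z$ satisfies $\phi_z-M_z\phi_z=b_z$ and $|\phi_z|\le C/\vartheta$. The difference $\psi=\phi_z-\phi_{z'}$ obeys

$$\psi-M_z\psi=b_z-b_{z'}+(M_z-M_{z'})\phi_{z'},\qquad\nu_z\psi=(\nu_{z'}-\nu_z)\phi_{z'}.$$

The first identity bounds its oscillation and the second its mean. Together they give $|\psi|\le C\alpha\vartheta^{-2}|z-z'|$.

Up to a negligible term, $b_{Z_i}(U_i)$ equals

$$\big[\phi_{Z_i}(U_{i+1})-M_{i,Z_i}\phi_{Z_i}(U_i)\big]+\big[\phi_{Z_i}(U_i)-\phi_{Z_{i+1}}(U_{i+1})\big]+\big(\phi_{Z_{i+1}}-\phi_{Z_i}\big)(U_{i+1}).$$

The first bracket is a martingale difference bounded by $C/\vartheta$. The second telescopes.

Realize the vectors $\sqrt h\,\xi_i$ of the block as increments of a Brownian motion $B$ over intervals of length $h$, and drive $Y$ by $B$. Consider the event that $B$ oscillates by at most $\sqrt h\,\beta^{3/2}$ on each interval and that all partial sums of the martingale are at most $\vartheta^{-1}\sqrt K\beta^{3/2}$ in norm. By Gaussian tail bounds and Azuma's inequality, its complement has probability at most $CKe^{-\beta^3/C}\le e^{-\beta^{5/2}}$.

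On this event, $Z$ and $Y$ move at most $C\beta\sqrt h$ per interval. Every partial sum over the block then satisfies

$$h\Big|\sum_ib_{Z_i}(U_i)\Big|\le C\vartheta^{-1}\beta\sqrt h+C\vartheta^{-1}h+C\tau\alpha\vartheta^{-2}\beta\sqrt h\le C\vartheta^{-2}\beta\sqrt h.$$

The errors $e_i$ contribute at most $C\beta^{-2n-5}$. Freezing the drift of $Y$ on each interval contributes at most $C\tau\alpha\beta\sqrt h$. The distance $d_j$ between the two processes after $j$ steps thus obeys

$$d_j\le C\vartheta^{-2}\beta\sqrt h+C\beta^{-2n-5}+C\alpha h\sum_{j'<j}d_{j'}.$$

Since $\alpha Kh\le2$, Gronwall's inequality gives $d_K\le\beta^{-2n-9/2+o(1)}\le\beta^{-2n-4}$. $\square$

The iterates at the ends of consecutive blocks in the window, continued afterwards by the exact diffusion, therefore shadow (2.1). We will use the following consequence of Theorem 2.3(i) and repeated application of Markov's inequality. Suppose that $d<\theta c$ is fixed and that every point is joined to $\Sigma$ by a path along which $E_k$ climbs at most $d$. Since $e^{\beta d}=(k+3)^{d/c}$, there is $\eta'>0$ such that

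$$\Pr\big(\text{no endpoint of }\lfloor k^\theta/K\rfloor\text{ consecutive blocks is within }1/\beta\text{ of }\Sigma\big)\le e^{-k^{\eta'}}.\tag{A.10}$$

*Proof of Theorem 3.1.* Paths in $\mathbb T$ project to $X$. Paths in $X$ lift from any preimage of their starting point, by taking $\pm\arccos$ in each coordinate. So (3.3) may be computed on $\mathbb T$. By Lemma 2.2, in both cases,

$$E_k\to J\ \text{uniformly},\qquad E_k\le\rho_k\gamma^*\ \text{on }S,\qquad\rho_k\gamma^*\to\min J.\tag{A.11}$$

*Part (i): the decisions.* Choose $d$ and $\theta$ with $c^*<d<\theta c<c$. For large $k$, every point is joined to $S$ by a path along which $E_k$ climbs at most $d$. Apply (A.10) to the blocks ending at iteration $k$. At the first endpoint within $1/\beta$ of $S$ we have $E_k\le\rho_k\gamma^*+L/\beta$. Theorem 2.3(ii), applied from that time, gives for all $b\ge0$

$$\Pr\big(E_k(Z_k)\ge\rho_k\gamma^*+b\big)\le\exp\big(-\beta b+C\beta^{n/(n+1)}\log\beta\big)+e^{-k^{\eta'}}.\tag{A.12}$$

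Together with (A.11), this proves (3.4).

Let $\mathcal N$ be an open neighbourhood of $S$. We claim that, for some $\eta>0$ and all large $k$,

$$E_k\ge\rho_k\gamma^*+\eta\rho_k\quad\text{outside }\mathcal N.$$

In case (b) this follows from uniform convergence. In case (a), compactness provides $\eta>0$ such that every point outside $\mathcal N$ has $W\ge3\eta$ or $V\ge\gamma^*+3\eta$. Where $W\ge3\eta$, we have $E_k\ge3\eta-o(1)$, while $\rho_k\to0$. Where $V\ge\gamma^*+3\eta$, we have $E_k\ge\rho_k(\gamma^*+3\eta-o(1))-(\log2)/\alpha_k$, and $1/\alpha_k=o(\rho_k)$. This proves the claim.

By (3.2), $\rho_k\ge1/\log\beta_k$ eventually. Taking $b=\eta\rho_k$ in (A.12) gives $\Pr(Z_k\notin\mathcal N)\le e^{-\sqrt{\beta_k}}$ for large $k$. This tends to zero and is summable along $k=2^j$. Convergence in probability follows, and the Borel–Cantelli lemma gives the almost sure statement.

*Part (i): the values.* It remains to show that $V(x_k)-\gamma_k\to0$ in probability. Let $j=\lceil\beta/\vartheta\rceil$, condition on the history at iteration $k-j$, and put $z=Z_{k-j}$. For $k-j\le i\le k$ we have $\mathbb E\operatorname{dist}(Z_i,z)\le Cj\sqrt h$. Replace the kernels $M_{i,Z_i}$ by $M_z$ one step at a time. Up to a negligible term, the total variation distance between the law of $U_k$ and $\nu_z$ is then at most

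$$C\alpha j^2\sqrt h+(1-\vartheta)^j\to0.$$

Under $\nu_z$ the first list has density $e^{\alpha\rho(F_k-\widetilde V_k(z))}$ with respect to $\sigma$. Hence $\nu_z(F_k\le\widetilde V_k(z)-\epsilon)\le e^{-\alpha\rho\epsilon}\to0$. Now $\widetilde V_k\to V$ uniformly, $F_k$ and $V$ are uniformly Lipschitz, and $F_k(Z_k,U_k)\le\gamma_k\le V(x_k)$. This completes (i).

*Part (ii): choice of a well.* Since $c<c^*$, there are $z_0$ and $\eta_0>0$ such that the component $O_0$ of $\{J<J(z_0)+c+\eta_0\}$ containing $z_0$ misses $S$. Its closure also misses $S$, because $J$ is minimal on $S$. Let $b$ be the minimum of $J$ on this closure. It is attained at some $z_1\in O_0$.

Call $z$ a *bottom* if it minimizes $J$ on its component of $\{J<J(z)+c/2\}$. Every point $z$ is joined, by a path of climb less than $c/2$, to a bottom of no greater value: minimize $J$ over the component of $\{J<J(z)+c/2\}$ containing $z$. Two bottoms with different values are at least $c/(2L)$ apart, as one sees by following the segment from the higher one. The bottoms therefore take finitely many values. Choose $0<\eta<\min(\eta_0,c/2)$ so that none of these values lies in $(b,b+\eta]$.

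Let $O\subset O_0$ be the component of $\{J<b+c+\eta/2\}$ containing $z_1$, and let $O_b=\{z\in O:J(z)=b\}$. Every $z\in O$ is joined to $O_b$ by a path of climb at most $c-\eta/2$. Indeed, if $J(z)>b+\eta$, any path within $O$ will do. Otherwise the path from $z$ to a bottom stays in $O$, climbs less than $c/2$, and must end at value $b$. Thus (A.10) applies for large $k$ with

$$\Sigma=O_b\cup O^c,\qquad d=c-\eta/4,\qquad\theta=1-\frac\eta{20c}.$$

*Part (ii): trapping.* Call $k$ *good* if $Z_k\in O$ and $J(Z_k)\le b+\eta/8$. Put $k'=k+K\lfloor k^\theta/K\rfloor$, and condition on a history for which $k$ is good. We exclude four events concerning the blocks between $k$ and $k'$.

1. Some endpoint has $J\ge b+c+\eta/4$. By Theorem 2.3(ii), (A.11) and a union bound, this has probability at most $k\cdot k^{-(c+\eta/8)/c+o(1)}=k^{-\eta/(8c)+o(1)}$.
2. Some iterate is more than $\eta/(8L)$ from the start of its block. The drift over a block is $O(1/\beta)$ and the noise has variance $O(\beta^{-2})$, so this has probability at most $Cke^{-\beta^2/C}$.
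3. No endpoint is within $1/\beta$ of $\Sigma$. This is bounded by (A.10).
4. Some endpoint is within $1/\beta$ of $O_b$, and yet $J(Z_{k'})>b+\eta/8$. By Theorem 2.3(ii), applied from the first such endpoint, this has probability at most $k^{-\eta/(8c)+o(1)}$.

Outside the first two events, induction over the blocks shows that the closed ball of radius $\eta/(8L)$ about each endpoint lies in $O$. All iterates up to $k'$ then lie in $O$, and no endpoint is within $1/\beta$ of $O^c$. Excluding the last two events as well makes $k'$ good. For large $k$ the total excluded probability is at most $k^{-\eta/(10c)}$.

The sequence $k,k',k'',\dots$ has $O(2^{j\eta/(20c)})$ terms in $[2^j,2^{j+1})$. The excluded probabilities therefore sum to less than one if $k$ is large. Such a $k$ is good with positive probability, because $Z_k$ has a positive density. With positive probability the iterates thus remain in $O$ forever. The image of $\overline O$ in $X$ is compact and disjoint from $S$, which proves (ii). $\square$
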